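\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[lemma]{Algorithm}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Min}{Min}

\begin{document}

\title{Approximating the set of Nash equilibria through value functions:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In~\cite{FHR}, Feinstein, Hey and Rudloff give an algorithm for convex games with a shared polytope constraint. Their main theorem states that its output contains every Nash equilibrium and consists of $(\varepsilon_1+2L\varepsilon_2)$-approximate equilibria, where $\varepsilon_1,\varepsilon_2$ are the tolerances of the algorithm and $L$ is a Lipschitz constant of the costs.

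We reduce the analysis to one scalar inequality between a player's value function and a piecewise affine majorant. This gives a proof of a few lines. It also shows that the theorem needs a correction: as stated, it fails for a linear game on a triangle. We prove it for the unchanged algorithm with a corrected, sharp coefficient of $\varepsilon_2$, which is the stated $2L$ for independent constraints. We then obtain the stated bound for every polytope in two ways: by rescaling one tolerance, or by replacing the last two steps of the algorithm with an explicit formula.
\end{abstract}

\section{Introduction}
A joint strategy in a non-cooperative game is a \emph{Nash equilibrium}~\cite{nash} if no player gains from a unilateral deviation. Convex games with a compact shared constraint set $\bbx$ always have equilibria~\cite{rosen}, and they may have infinitely many. It is therefore natural to ask for a finite description that approximates the whole set $\NE(f,\bbx)$ of equilibria.

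Feinstein and Rudloff~\cite{FR} described this set in terms of Pareto optimal points. Building on that description, Feinstein, Hey and Rudloff~\cite{FHR} combined convex vector optimization~\cite{LRU}, enumeration of efficient faces and convex projection~\cite{KR} into an algorithm that returns a finite union of polytopes $X$. For jointly convex $L$-Lipschitz costs and any polytope $\bbx$, their main result~\cite[Theorem~4.9]{FHR} asserts\footnote{All statements and numbers quoted from~\cite{FHR} refer to the arXiv version of October 2023. We have not compared the theorem with its counterpart in the journal version.}
\begin{equation}\label{eq:claim}
\NE(f,\bbx)\subseteq X\subseteq(\varepsilon_1+2L\varepsilon_2)\NE(f,\bbx).
\end{equation}
Their proof, the only one we know of, translates exact and approximate equilibria into exact and approximate Pareto optimal points and then establishes two sandwich lemmata for those points. In related work, Kirst, Schwarze and Stein~\cite{KSS} approximate the equilibrium set of box-constrained games by branch and bound. Duguet, Carvalho, Dragotto and Ngueveu~\cite{DCDN} obtain single approximate equilibria from piecewise linear approximations of the payoffs.

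Our purpose is a direct proof. Let $v_i(x_{-i})$ be the least cost that player $i$ can attain against the strategies $x_{-i}$ of the others. The first step of the algorithm amounts to finding a piecewise affine function $u_i$ with $v_i\le u_i\le v_i+\varepsilon_1$. The other two steps enlarge the set $\{x\in\bbx\mid f_i(x)\le u_i(x_{-i})\}$ by at most $\varepsilon_2$. Both inclusions can be read off from this, without any characterization of equilibria as Pareto optimal points.

In this form one also sees that one of the two copies of $L$ in~\eqref{eq:claim} should be a Lipschitz constant $\Lambda$ of $v_i$ or of $u_i$. Under coupled constraints, $\Lambda$ can be much larger than $L$. In fact \emph{\eqref{eq:claim} is false in the stated generality} (Example~\ref{ex:counter}), so either the constant or the algorithm has to change. Theorem~\ref{thm:main} covers both options under the original assumptions. For the original algorithm it gives the error $\varepsilon_1+(L+\Lambda)\varepsilon_2$. It gives~\eqref{eq:claim} itself for independent constraints, and for every polytope once the second tolerance is rescaled. Finally, it gives~\eqref{eq:claim} for every polytope, with no rescaling, for a shorter algorithm that needs neither efficient faces nor convex projections. The proofs use no result of~\cite{FHR} or~\cite{FR}.

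\section{Definitions}
There are $N\ge2$ players. Player $i$ chooses $x_i\in\R^{n_i}$, and we write $x=(x_i,x_{-i})\in\R^n$ with $n=\sum_i n_i$. Joint strategies must lie in a nonempty compact set $\bbx\subseteq\R^n$, and player $i$ minimizes a continuous cost $f_i:\R^n\to\R$. The constraints are \emph{independent} if $\bbx=\prod_i\bbx_i$ with $\bbx_i\subseteq\R^{n_i}$. Throughout, $\norm{\cdot}$ is the $\ell_1$ norm and $B_\delta$ is its closed ball of radius $\delta$ about the origin.

\begin{definition}
Let $D_i:=\{x_{-i}\mid x\in\bbx\}$. The \textbf{value function} and the \textbf{regret} of player $i$ are
\[
v_i(w):=\min\{f_i(x)\mid x\in\bbx,\ x_{-i}=w\}\quad(w\in D_i),
\qquad
r_i(x):=f_i(x)-v_i(x_{-i})\quad(x\in\bbx).
\]
For $\epsilon\ge0$, the set of \textbf{$\epsilon$-approximate Nash equilibria} is
\[
\epsilon\NE(f,\bbx):=\{x\in\bbx\mid r_i(x)\le\epsilon\text{ for all }i\}.
\]
For $\epsilon=0$ this is the set $\NE(f,\bbx)$ of \textbf{Nash equilibria}.
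\end{definition}
These sets are the ones in~\cite[Definitions~2.1 and~2.2]{FHR}. Describing equilibria through regrets goes back to Nikaid\^o and Isoda~\cite{NI}.

We use the following textbook facts~\cite[Sections~18 and~19]{rock}. A convex set is finitely generated if and only if it is a polyhedron, that is, the solution set of finitely many linear inequalities. Linear images of polyhedra are polyhedra. A polyhedron has finitely many faces, and their relative interiors cover it.

The remaining notions are needed only for the algorithm of~\cite{FHR}. Vectors are ordered componentwise.

\begin{definition}
A point $y$ of $P\subseteq\R^m$ is \textbf{minimal} if $y'\in P$ and $y'\le y$ imply $y'=y$. The set of minimal points is $\Min P$. A face of a polyhedron $P$ is \textbf{efficient} if it lies in $\Min P$, and \textbf{maximal efficient} if, in addition, no larger face is efficient.
\end{definition}

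It is standard that $\Min P$ is the union of the maximal efficient faces. Indeed, let $y\in\Min P$ lie in the relative interior of the face $F$, and let $y'\in F$. Then $y=\lambda y'+(1-\lambda)y''$ for some $y''\in F$ and $\lambda\in(0,1)$. If $y'-d\in P$ with $d\ge0$, then $y-\lambda d\in P$, so $d=0$. Thus $F$ is efficient.

\section{Equivalence of upper images and scalar functions}
In~\cite{FR,FHR}, player $i$ is assigned the vector objective $g_i(x):=(x_{-i},-x_{-i},f_i(x))\in\R^{m_i}$, where $m_i=2(n-n_i)+1$. The reason for their choice is that
\begin{equation}\label{eq:order}
(w',-w',t')\le(w,-w,t)\quad\Longleftrightarrow\quad w'=w\ \text{ and }\ t'\le t.
\end{equation}
We use~\eqref{eq:order} to pass from vectors back to scalars. For $D\subseteq\R^a$ and $\varphi:D\to\R$, put
\[
G(\varphi):=\{(w,-w,\varphi(w))\mid w\in D\},\qquad P(\varphi):=G(\varphi)+\R^{2a+1}_+.
\]

\begin{lemma}\label{lem:scalar}
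Let $\varphi,\psi:D\to\R$. Then $P(\varphi)\subseteq P(\psi)$ if and only if $\psi\le\varphi$. Moreover, $\Min P(\varphi)=G(\varphi)$.
\end{lemma}
\begin{proof}
The inclusion says that each point of $G(\varphi)$ lies above a point of $G(\psi)$. By~\eqref{eq:order}, this means $\psi\le\varphi$. For the second claim, each point of $P(\varphi)$ lies above a point of $G(\varphi)$, and distinct points of $G(\varphi)$ are incomparable by~\eqref{eq:order}.
\end{proof}

\section{Convex games}
We work under~\cite[Assumptions~4.1 and~4.2]{FHR}, which we combine as follows.

\begin{assumption}\label{ass}
The set $\bbx$ is a nonempty polytope, and each $f_i:\R^n\to\R$ is convex.
\end{assumption}
The costs are then Lipschitz on $\bbx$. Let $L>0$ be a common Lipschitz constant.

\subsection{Computing a polyhedral approximation of the value function}\label{sec:value}
Let $V_i\subseteq\bbx$ be a finite set containing the vertices of $\bbx$. The polytope $Q_i:=\conv\{(p_{-i},f_i(p))\mid p\in V_i\}$ projects onto $D_i$. Describe $Q_i$ by finitely many linear inequalities in $(w,t)$, and write those that bound $t$ from below as $t\ge\ell_{ik}(w):=a_{ik}^\top w+b_{ik}$. The lower boundary of $Q_i$ is then the graph of
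\begin{equation}\label{eq:u}
u_i(w):=\min\{t\mid(w,t)\in Q_i\}=\max_k\ell_{ik}(w),\qquad w\in D_i.
\end{equation}
We want to choose $V_i$ so that
\begin{equation}\label{eq:key}
v_i\le u_i\le v_i+\varepsilon_1\quad\text{on }D_i.
\end{equation}

This is exactly the requirement of~\cite{FHR}. There it is imposed on the upper image $\pcal_i:=g_i[\bbx]+\R^{m_i}_+$ and the polyhedron $\pcal_i^{In}:=\conv g_i[V_i]+\R^{m_i}_+$, in the form
\begin{equation}\label{eq:inner}
\pcal_i^{In}\subseteq\pcal_i\subseteq\pcal_i^{In}-\varepsilon_1(0,\dots,0,1).
\end{equation}
By the definitions of $u_i$ and $v_i$, these three sets are $P(u_i)$, $P(v_i)$ and $P(u_i-\varepsilon_1)$. Hence~\eqref{eq:key} and~\eqref{eq:inner} are equivalent by Lemma~\ref{lem:scalar}.

A suitable $V_i$ can be written down directly. Cut $\bbx$ along a cubical grid into finitely many polytopes of diameter at most $\varepsilon_1/L$, and let $V_i$ consist of all their vertices. Jensen's inequality gives $v_i\le u_i$. Conversely, let $x$ attain $v_i(w)$, and write it as a convex combination $\sum_p\lambda_pp$ of the vertices of its cell. Then
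\[
u_i(w)\le\sum_p\lambda_pf_i(p)\le f_i(x)+\varepsilon_1=v_i(w)+\varepsilon_1.
\]
What follows applies to every $V_i$ satisfying~\eqref{eq:key}, whether it comes from this grid or from the adaptive methods used in~\cite{FHR}.

\subsection{Algorithms and main result}
Both algorithms take tolerances $\varepsilon_1,\varepsilon_2>0$ as input. The first is~\cite[Algorithm~4.8]{FHR}, with each subroutine described by the output required of it there.

\begin{alg}[Feinstein, Hey and Rudloff]\label{alg:FHR}
For $i=1,\dots,N$:
\begin{description}
\item[step 1:] Find a finite set $V_i\subseteq\bbx$ that contains the vertices of $\bbx$ and satisfies~\eqref{eq:inner}, or equivalently~\eqref{eq:key}.
\item[step 2:] List the maximal efficient faces $F^1,\dots,F^{k_i}$ of $\pcal_i^{In}$.
\item[step 3:] For each $j$, let $\bar X_i^j:=\{x\in\bbx\mid g_i(x)\le y\text{ for some }y\in F^j\}$, and find a finite set $\hat X_i^j$ with
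\begin{equation}\label{eq:proj}
\conv\hat X_i^j\subseteq\bar X_i^j\subseteq\conv\hat X_i^j+B_{\varepsilon_2}.
\end{equation}
Put $X_i:=\bbx\cap\bigcup_j(\conv\hat X_i^j+B_{\varepsilon_2})$.
\end{description}
Return $X:=\bigcap_iX_i$.
\end{alg}

The second algorithm replaces steps~2 and~3 by a formula. It relies on the familiar exclusion test of Lipschitz optimization (see, e.g.,~\cite{shubert}): on the part of $\bbx$ within distance $\varepsilon_2$ of $z$, the cost is at least $f_i(z)-L\varepsilon_2$.

\begin{alg}\label{alg:new}
Choose a finite set $Z\subseteq\bbx$ with $\bbx\subseteq Z+B_{\varepsilon_2}$, for instance from a grid as above. For $i=1,\dots,N$, perform step~1 and put
\[
X_i:=\bigcup_{z\in Z}\bigcup_k\big\{x\in\bbx\;\big|\;\norm{x-z}\le\varepsilon_2,\ \ f_i(z)-L\varepsilon_2\le\ell_{ik}(x_{-i})\big\}.
\]
Return $X:=\bigcap_iX_i$.
\end{alg}

Since $B_{\varepsilon_2}$ is a polytope, both outputs are finite unions of polytopes.

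Call $\Lambda\ge0$ \emph{admissible} if, for each $i$, at least one of $u_i$ and $v_i$ is $\Lambda$-Lipschitz on $D_i$. By~\eqref{eq:u}, the number $\max_{i,k}\norm{a_{ik}}_\infty$ is always admissible, and it is known once step~1 has been performed for all players.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\Lambda$ be admissible.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{alg:FHR} satisfies
\[
\NE(f,\bbx)\subseteq X\subseteq\big(\varepsilon_1+(L+\Lambda)\varepsilon_2\big)\NE(f,\bbx).
\]
\item[(b)] The output of Algorithm~\ref{alg:FHR} satisfies~\eqref{eq:claim} if the constraints are independent. It satisfies~\eqref{eq:claim} for every polytope $\bbx$ if step~3 is run with tolerance $2L\varepsilon_2/(L+\Lambda)$ in place of $\varepsilon_2$.
\item[(c)] The output of Algorithm~\ref{alg:new} satisfies~\eqref{eq:claim} for every polytope $\bbx$.
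\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and let $A_i:=\{x\in\bbx\mid f_i(x)\le u_i(x_{-i})\}$. Since $v_i\le u_i$, this set contains $\NE(f,\bbx)$. It therefore suffices to show $A_i\subseteq X_i$ and to bound $r_i$ on $X_i$.

(a) The union of the faces $F^j$ is $\Min P(u_i)=G(u_i)$, by Lemma~\ref{lem:scalar}. So $\bigcup_j\bar X_i^j=A_i$ by~\eqref{eq:order}, and~\eqref{eq:proj} gives $A_i\subseteq X_i\subseteq A_i+B_{\varepsilon_2}$. For $x\in X_i$, choose $z\in A_i$ with $\norm{x-z}\le\varepsilon_2$. Then
\[
f_i(x)-L\varepsilon_2\le f_i(z)\le u_i(z_{-i})\le v_i(x_{-i})+\varepsilon_1+\Lambda\varepsilon_2.
\]
The last inequality uses~\eqref{eq:key} at $x_{-i}$ if $u_i$ is $\Lambda$-Lipschitz, and at $z_{-i}$ if $v_i$ is.

(b) For independent constraints, $v_i=\min_{x_i\in\bbx_i}f_i(x_i,\cdot)$ is a minimum of $L$-Lipschitz functions, so $L$ is admissible. Both claims now follow from~(a).

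(c) By~\eqref{eq:u}, a point $x\in\bbx$ lies in $X_i$ if and only if some $z\in Z$ satisfies $\norm{x-z}\le\varepsilon_2$ and $f_i(z)-L\varepsilon_2\le u_i(x_{-i})$. If $x\in A_i$, any $z\in Z$ within distance $\varepsilon_2$ of $x$ will do, because $f_i(z)-L\varepsilon_2\le f_i(x)$. If $x\in X_i$, the corresponding $z$ and~\eqref{eq:key} give
\[
f_i(x)\le f_i(z)+L\varepsilon_2\le u_i(x_{-i})+2L\varepsilon_2\le v_i(x_{-i})+\varepsilon_1+2L\varepsilon_2.\qedhere
\]
\end{proof}

The following remarks are not needed for the theorem.

\begin{remark}
The proof also covers the variant for independent convex constraints in~\cite[Remark~4.13]{FHR}. There $\bbx=\prod_i\bbx_i$ has compact convex factors. Step~1 is run on $\bbx_i\times R_i$ for a polytope $R_i\supseteq D_i$, and $V_i$ contains a point over each vertex of $R_i$. Steps~2 and~3 are unchanged. Both $u_i$ and $v_i=\min_{x_i\in\bbx_i}f_i(x_i,\cdot)$ are now defined on $R_i$, and Lemma~\ref{lem:scalar} with $D=R_i$ gives~\eqref{eq:key}. The estimate in~(a) evaluates $v_i$ only on $D_i$, where it is $L$-Lipschitz. Hence~\eqref{eq:claim} holds for this variant exactly as stated in~\cite{FHR}.
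\end{remark}

\begin{remark}
There is an admissible constant $\Lambda=\kappa L$ in which $\kappa$ depends only on $\bbx$. For a fixed game, the error of Algorithm~\ref{alg:FHR} therefore still tends to zero with the tolerances. This reflects the Lipschitz behaviour of the slices of a polyhedron, due to Hoffman~\cite{hoffman} and Walkup and Wets~\cite{WW}. For a direct argument, consider
\[
d_i(x,w):=\min\{\norm{x-x'}\mid x'\in\bbx,\ x'_{-i}=w\},\qquad(x,w)\in\bbx\times D_i.
\]
Its epigraph is a projection of a polyhedron. As in~\eqref{eq:u}, $d_i$ is thus a maximum of finitely many affine functions, so all $d_i$ are $\kappa$-Lipschitz for some $\kappa$. Since $d_i(x,x_{-i})=0$, taking $x$ to attain $v_i(w')$ gives
\[
v_i(w)\le f_i(x)+L\,d_i(x,w)\le v_i(w')+\kappa L\norm{w-w'}.
\]
\end{remark}

\begin{remark}
With the grid of Section~\ref{sec:value}, Algorithm~\ref{alg:new} consists of finitely many cost evaluations and polyhedral computations. Its termination is therefore immediate, and its analysis uses only~\eqref{eq:u} and~\eqref{eq:key}. In particular, the duality argument of~\cite[Lemma~4.4]{FHR}, which supports the adaptive implementation of step~1, is not required. Grids grow exponentially with $n$, however, and we claim no advantage in running time.
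\end{remark}

\section{Examples}
The first example shows that the correction is necessary and that the coefficient in Theorem~\ref{thm:main}(a) is sharp. The second shows how the theorem can confirm~\eqref{eq:claim} for a given game with coupled constraints.

\subsection{A linear game on a triangle}
\begin{example}\label{ex:counter}
Fix $M>2$ and consider the two player game
\[
\bbx=\{x\in\R^2\mid 0\le Mx_2\le x_1\le1\},\qquad f_1(x)=x_1-x_2,\qquad f_2(x)=x_2.
\]
Assumption~\ref{ass} holds, and $L=1$ is a Lipschitz constant on all of $\R^2$. We have $v_1(w)=(M-1)w$ and $v_2=0$, so $r_1(x)=x_1-Mx_2$ and $r_2(x)=x_2$.

Let $\varepsilon_1>0$ and $0<\varepsilon_2\le1/(M+1)$. We claim that the output of \emph{every} run of Algorithm~\ref{alg:FHR} contains the feasible point $x:=(M\varepsilon_2,0)$.

The costs are linear and $\conv V_i=\bbx$, so $u_i=v_i$. In particular $x\in A_2\subseteq X_2$. For player~1, the set $\Min\pcal_1^{In}=G(v_1)$ is a segment. A face containing its midpoint contains all of it, so this segment is the only maximal efficient face. Hence $\bar X_1^1=A_1$ is the edge of $\bbx$ from $(0,0)$ to $(1,1/M)$. By~\eqref{eq:proj}, $\conv\hat X_1^1$ is a subsegment that comes within $\varepsilon_2$ of both endpoints. It thus contains every point of the edge with first coordinate in $[\varepsilon_2,1-\varepsilon_2]$, including $z:=(M\varepsilon_2,\varepsilon_2)$. As $\norm{x-z}=\varepsilon_2$, we get $x\in X_1$, which proves the claim.

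Now $r_1(x)=M\varepsilon_2$, so~\eqref{eq:claim} fails whenever $\varepsilon_1<(M-2)\varepsilon_2$. For $M=4$ and $\varepsilon_1=\varepsilon_2=0.01$, the output contains a point of regret $0.04$, whereas~\eqref{eq:claim} promises at most $0.03$.

Since $\Lambda=M-1$ is admissible, $r_1(x)=(L+\Lambda)\varepsilon_2$ however small $\varepsilon_1$ is. So the coefficient $L+\Lambda$ cannot be lowered. Moreover, for $\varepsilon_1=\varepsilon_2=1/(M+1)$ the regret tends to $1$ as $M\to\infty$. The unchanged algorithm thus has no error bound that depends only on $L,\varepsilon_1,\varepsilon_2$ and tends to zero with the tolerances.

The example also locates the gap in the proof of~\cite[Lemma~4.11]{FHR}. In our notation, that proof takes a deviation that is feasible against $x_{-i}$ and plays it against $z_{-i}$. This is legitimate for independent constraints. Here player~1 can deviate from $x$ to $(0,0)$, but $(0,z_2)\notin\bbx$.
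\end{example}

\subsection{Rosen's game}
\begin{example}
The game in~\cite[Example~5.3]{FHR}, adapted from~\cite{rosen}, is
\[
\bbx=\{x\in[0,2]^2\mid x_1+x_2\ge1\},\qquad f_1(x)=\tfrac12x_1^2-x_1x_2+x_2^2,\qquad f_2(x)=x_1^2+x_1x_2+x_2^2,
\]
with $L=8$. The best responses to $w\in[0,2]$ are $\max\{w,1-w\}$ for player~1 and $(1-w)^+$ for player~2. Hence
\[
v_1(w)=\tfrac12w^2+\tfrac12\big((1-2w)^+\big)^2,\qquad v_2(w)=w^2+(1-w)^+.
\]
Both functions are $4$-Lipschitz on $[0,2]$, so $\Lambda=4\le L$ is admissible. By Theorem~\ref{thm:main}(a), the guarantee reported in~\cite{FHR} for this game is valid.
\end{example}

\end{document}
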